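# When One Positive Pair per Label Determines a Bounded Log-Linear Extreme Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme classifiers combine a shared encoder with one linear head per label, and most labels have very few positives. Buvanesh et al. (2024) counter the resulting label variance by distilling from a Siamese teacher trained on matched pairs. This paper asks what matched pairs can determine.

We use the log-linear model that logistic heads approach on rare labels. The encoders are arbitrary bounded maps whose embeddings have support with nonempty interior. The heads follow an unknown, compactly supported, full-dimensional distribution. Each label is observed through one pair: either two positives, or one positive and a label text that is also log-linear in the head.

We prove that the law of this pair determines the encoders and the head distribution, up to an affine change of coordinates, **if and only if** a reweighted head distribution is not binomial along some direction. In particular, identification holds in every dimension whenever the heads have a density. The closest earlier theorem needs three observations per label.

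Outside the binomial case, and under a density condition on the embeddings, identification is also Lipschitz stable. Encoders from a parametric class are then learned from $L$ pairs at rate $L^{-1/2}$ up to logarithms, and the Bayes-optimal teacher is estimated consistently. The constants depend on the model, and no efficient algorithm is claimed.

## 1 Introduction

Extreme Classification (XC) assigns labels from a very large set to each data point. The standard architecture embeds a point with an encoder and scores it with One-vs-All (OvA) linear heads. Several benchmarks have hundreds of thousands of labels and about five positives per label, far fewer than the embedding dimension.

Buvanesh et al. (2024) trace part of the poor accuracy on such *tail* labels to *label variance*, the error made by replacing relevance probabilities with a few sampled positives. Following Menon et al. (2021), their method LEVER trains the heads on soft targets. The targets come from a Siamese teacher fitted to matched point–label pairs in the same dataset. Their generalization bound takes the teacher's error as given, and their calibration theorem recovers the score of one label up to a constant.

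This leaves open whether pairs contain the information that a good teacher needs. The best teacher for a label combines its text with all of its positives. It depends on the true encoder and on how heads are distributed across labels, and neither is known. No individual tail head can be estimated, so both must be recovered from a mixture over unknown heads. There is reason for doubt: the law of a pair is a matrix, matrix factorizations are rarely unique, and the classical identification theorems for mixtures need three observations per hidden variable.

For bounded log-linear heads and embeddings that fill an open set, this paper shows that two observations suffice outside one explicit family. Its contributions are as follows.

1. It characterizes exactly when one pair per label identifies such a model (Theorem 1).
2. For identifiable models with regular embedding densities, it bounds the encoder error by a constant times the error of the pair score. Arbitrary per-point and per-label offsets in the score are allowed (Theorem 2).
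3. Under the same conditions, it gives a finite-sample rate for a contrastive estimator (Theorem 3).
4. It turns this estimator into a teacher that converges to the Bayes-optimal one for each fixed number of positives (Theorem 4).

## 2 Related Work

### 2.1 Learning Encoders from Pairs and Small Tasks

Contrastive learning has downstream guarantees under latent-class, redundancy and graph assumptions (Arora et al., 2019; Tosh et al., 2021; HaoChen et al., 2021). These bound prediction error and do not identify the generating encoder. Arora et al. (2016) use a log-linear model for word pairs. They derive an approximate inner-product formula when the hidden vector is uniform on a sphere.

Aliakbarpour et al. (2024) study noiseless halfspaces on a shared $k$-dimensional linear encoder, with no distributional assumptions. There, $k+2$ examples per task are necessary and sufficient. Our model is different, and the number of observations it needs does not grow with $k$.

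### 2.2 Identifiability of Representations

**Observed classes:** Affine identifiability is known when the conditional law of the data is available for enough classes or auxiliary values (Khemakhem et al., 2020; Roeder et al., 2021). In XC this amounts to unlimited positives per label, or to a label text that determines the head. Zimmermann et al. (2021) work with pairs, but prescribe the conditional law linking the two latent points.

**Hidden classes:** Three conditionally independent observations are the classical requirement (Kruskal, 1977; Hu & Schennach, 2008; Allman et al., 2009). Finite mixtures can be identified from two under further conditions such as anchor words (Arora et al., 2012).

The closest work concerns recognition-parametrised models (Walker et al., 2023), whose exponential-family version has the joint law studied here. A recent note (arXiv:2612.49199) identifies their encoders up to a common affine map from three or more observations, assuming open recognition maps. It does not require a bounded latent variable. Theorem 1 settles the case of two observations for bounded latent variables.

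**Borrowed tools:** Splitting infinitesimal symmetries into weight spaces is modelled on the study of toric varieties and Reinhardt domains (Demazure, 1970; Sunada, 1978). The compactness argument in Lemma 3 follows the theory of additive models (Breiman & Friedman, 1985). Our loss is the pairwise conditional likelihood of Kalbfleisch (1978) and Liang & Qin (2000). Our teacher is an empirical Bayes rule in the sense of Robbins (1956).

## 3 Identifying an Extreme Classifier from Pairs

### 3.1 Preliminaries

Suppose a label has relevance $\sigma(w^\top\phi(x)+c)$, where $\sigma$ is the logistic function. As $c\to-\infty$, the law of its positives tends to the input distribution tilted by $e^{w^\top\phi(x)}$ (cf. Owen, 2007). We adopt this rare-label limit as the model.

A **model** $\mathsf M=(\phi,\chi,H,G,\Pi)$ on measurable spaces $\mathcal X,\mathcal Z$ consists of:

- bounded measurable encoders $\phi:\mathcal X\to\mathbb R^k$ and $\chi:\mathcal Z\to\mathbb R^k$;
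- probability measures $H$ on $\mathcal X$ and $G$ on $\mathcal Z$;
- a compactly supported distribution $\Pi$ of heads on $\mathbb R^k$.

All five are unknown. Each label independently draws $w\sim\Pi$. Given $w$, its positives $x$ and its text $z$ are independent, with laws

$$Q_w(dx)=\frac{e^{w^\top\phi(x)}}{Z_H(w)}H(dx),\qquad R_w(dz)=\frac{e^{w^\top\chi(z)}}{Z_G(w)}G(dz),\tag{1}$$

where $Z_H,Z_G$ are normalizers. The model is **tied** if $\chi=\phi$ and $G=H$. In that case $z$ is simply a second positive.

Let $\pi$ be the probability measure proportional to $\Pi/(Z_HZ_G)$. Put $\Lambda(y)=\int e^{w^\top y}\pi(dw)$ and $\psi=\log\Lambda$. The **pair law** of $(x,z)$ is

$$J(dx,dz)\propto e^{s(x,z)}H(dx)G(dz),\qquad s(x,z)=\psi(\phi(x)+\chi(z)).\tag{2}$$

Write $P_1,P_2$ for its marginals. Since $s$ is bounded, the densities $dP_1/dH$, $dP_2/dG$ and $dJ/d(P_1\otimes P_2)$ are bounded above and away from zero.

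The model is **nondegenerate** if no affine hyperplane carries $\Pi$, and the laws of $\phi(x)$ and $\chi(z)$ have supports with nonempty interior.

A model $\mathsf M'$ is **equivalent** to $\mathsf M$ if two conditions hold. First, $\phi'=A\phi+c$ and $\chi'=A\chi+c'$ almost everywhere, for one invertible matrix $A$. Second, some affine bijection of the heads carries $\Pi$ to $\Pi'$ and leaves the laws (1) unchanged. No amount of data separates equivalent models.

### 3.2 Identification and Stability

**Definition.** The measure $\pi$ is **binomial** if, in some affine coordinates $w=(i,\bar w)\in\mathbb R\times\mathbb R^{k-1}$,

$$i\mid\bar w\ \sim\ \mathrm{Bin}(n(\bar w),\tau),$$

where $\tau\in(0,1)$ is a constant and $n$ is an affine function whose value is almost surely a nonnegative integer.

All proofs are in Appendix A.

**Theorem 1.** *Let $\mathsf M$ be a nondegenerate model.*

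*(a) If $\pi$ is not binomial, every $k$-dimensional model with the same pair law is equivalent to $\mathsf M$.*

*(b) If $\pi$ is binomial, some $k$-dimensional model with the same pair law has an encoder that is not an affine function of $\phi$. It can be chosen tied if $\mathsf M$ is tied.*

The competing model in (a) may be degenerate, and no encoder need be smooth or injective. A compactly supported binomial measure lies on finitely many parallel hyperplanes. Thus (a) applies whenever $\Pi$ has a nonzero absolutely continuous part.

Contrastive training determines a score only up to offsets. Comparing points within a label leaves a per-label offset, and comparing labels within a point leaves a per-point offset. We therefore measure score error by

$$\|g\|_\circ=\inf_{a,b}\|g(x,z)-a(x)-b(z)\|_{L^2(P_1\otimes P_2)}.$$

Encoder error is measured by how well one linear map and two shifts recover the truth:

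$$\Delta(\phi',\chi')^2=\min_{A,c,c'}\ \|A\phi'+c-\phi\|_{L^2(P_1)}^2+\|A\chi'+c'-\chi\|_{L^2(P_2)}^2.$$

**Assumption R.** The model is nondegenerate and $\pi$ is not binomial. The laws of $\phi(x)$ and $\chi(z)$ are carried by bounded connected open sets $U$ and $V$, on which they have densities bounded above and away from zero.

Fix $B,W$ with $\|\phi\|,\|\chi\|\le B$ and $\|w\|\le W$ on the support of $\Pi$. A **candidate** is any triple $(\phi',\chi',\pi')$ obeying the same bounds. Its score $s'$ is defined as in (2).

**Theorem 2.** *Under Assumption R there is $C=C(\mathsf M,B,W)$ such that every candidate satisfies*

$$\Delta(\phi',\chi')\le C\,\|s'-s\|_\circ .$$

Recovering the head distribution is an ill-posed Laplace inversion. Theorem 2 shows that the encoder does not inherit this difficulty.

### 3.3 A Teacher Learned from Pairs

We observe one pair $(x_l,z_l)$ from each of $L\ge4$ labels. Group $2\lfloor L/4\rfloor$ labels into disjoint couples $(l,m)$ and hold out the rest. Consider the loss

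$$\sum_{(l,m)}\log\big(1+e^{-\square s'}\big),\qquad \square s'=s'(x_l,z_l)+s'(x_m,z_m)-s'(x_l,z_m)-s'(x_m,z_l).\tag{3}$$

This is a two-sided form of the logistic teacher loss in LEVER, and both kinds of offset cancel in it.

Let $\mathcal F$ be a class of encoder pairs bounded by $B$ that contains $(\phi,\chi)$. Let $\mathcal F_L\subset\mathcal F$ be a finite $1/L$-net in the supremum norm. Appendix A.4 constructs a finite net $\mathcal P_L$ of head distributions. Let $(\hat\phi,\hat\chi,\hat\pi)$ minimize (3) over $\mathcal F_L\times\mathcal P_L$.

**Theorem 3.** *Under Assumption R there is $C=C(\mathsf M,B,W)$ such that, with probability at least $1-\delta$,*

$$\Delta(\hat\phi,\hat\chi)\le C\sqrt{\frac{\log|\mathcal F_L|+(\log L)^{k+1}+\log(1/\delta)}{L}}.$$

For a Lipschitz family with $p$ bounded parameters, $\log|\mathcal F_L|=O(p\log L)$.

Now consider a new label with data $D=(z,x_1,\dots,x_S)$. Its **Bayes teacher** is the distribution $\mathbb E[Q_w\mid D]$. An OvA risk is affine in the law of the positives. A student that minimizes risk against this teacher therefore has the least expected risk, among all rules that choose from its class using $D$.

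Let $\mu_1,\mu_2$ be the laws of $\phi(x),\chi(z)$. Consider the scaling equations

$$\frac1{h(u)}=\int\Lambda(u+v)g(v)\,\mu_2(dv),\qquad\frac1{g(v)}=\int\Lambda(u+v)h(u)\,\mu_1(du),\qquad\int h\,d\mu_1=1.\tag{4}$$

For a positive continuous kernel and compactly supported probability measures, they have a unique positive continuous solution (Beurling, 1960). By (2), this solution satisfies $h\circ\phi=dH/dP_1$.

Put $Z(w)=\int e^{w^\top u}h(u)\,\mu_1(du)$ and $t=\chi(z)+\sum_j\phi(x_j)$. By Bayes' rule, the teacher has the following density with respect to $P_1$:

$$r(x\mid D)=h(\phi(x))\,\frac{\int e^{w^\top(t+\phi(x))}Z(w)^{-S}\,\pi(dw)}{\int e^{w^\top t}Z(w)^{1-S}\,\pi(dw)}.\tag{5}$$

Define $\hat r$ by (4) and (5), using $\hat\phi,\hat\chi,\hat\pi$ and the empirical laws of the held-out embeddings.

**Theorem 4.** *Suppose that Assumption R holds and $\log|\mathcal F_L|=o(L)$. Then, for every fixed $S\ge0$,*

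$$\mathbb E_D\int|\hat r(x\mid D)-r(x\mid D)|\,P_1(dx)\longrightarrow0\quad\text{in probability as }L\to\infty.$$

The teacher thus learns how to combine $S$ positives with a text, although training shows it only two observations of each label.

## 4 Examples and Boundary Cases

**One observation is not enough.** Given any bounded $\phi'$ and compactly supported $\pi'$, set $H'\propto e^{-\psi'(\phi')}P_1$ and $\Pi'\propto Z_{H'}\pi'$. A single positive then has law $P_1$, so every encoder fits.

**Finitely many heads.** A measure on $k+1$ affinely independent points is binomial. In barycentric coordinates, take $i=\lambda_1$ and $n=\lambda_0+\lambda_1$. This is the familiar non-uniqueness of nonnegative matrix factorization.

One more generic head removes the ambiguity. Suppose there are at least $k+2$ atoms, in general position and with distinct nonzero differences. In a binomial representation, distinct differences force exactly one value of $\bar w$ with $n>0$, and there $n=1$. For $k=1$ this leaves no room for other atoms. For $k\ge2$ it places at least $k$ atoms in the $(k-2)$-dimensional flat $\{i=n=0\}$, contradicting general position.

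**Boundedness cannot be dropped.** Take $k=1$ and embeddings $u,v\in[1,2]$. A standard normal $\pi$ gives the score $uv$ up to offsets. A Poisson(1) measure with embeddings $\log u,\log v$ gives the same score.

**An inner product of the same width is never exact.** Under the hypotheses of Theorem 1(a), suppose $s=\phi'^\top\chi'$ up to offsets, with bounded $k$-dimensional $\phi',\chi'$. Lemma 2 below, applied with $f(y)=\|y\|^2/2$, makes $\psi$ a strictly convex quadratic. This is impossible because $\nabla\psi$ is bounded.

## 5 Conclusions

In a bounded, nondegenerate log-linear model, one pair per label determines the encoders, the head distribution and the Bayes teacher, unless the reweighted heads are binomial along a direction. With regular embedding densities and a parametric encoder class, the encoder is learned at a nearly parametric rate in the number of labels.

The results assume a correctly specified model of known dimension, and they exclude embeddings confined to a sphere. The stability constant comes from compactness and is not explicit. No rate is proved for the teacher. Efficient minimization of (3) remains open.

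## A Theoretical Proofs

Throughout, $\pi$ is compactly supported and is not carried by a hyperplane. The function $\psi$ is real analytic. Its Hessian is the covariance of a tilt of $\pi$, so it is positive definite. Hence $\nabla\psi$ is injective and open, which gives:

**(S)** For every nonempty open $O\subset\mathbb R^k$, the vectors $(\nabla\psi(y),1)$, $y\in O$, span $\mathbb R^{k+1}$.

Let $K$ be the convex hull of the support of $\pi$. Let $\Sigma\succ0$ be the covariance of the uniform law on $K$. Call a matrix $A$ **skew** if $A^\top\Sigma+\Sigma A=0$. We also use:

**(T)** If a bilinear map $\beta:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ is symmetric and every $\beta(t,\cdot)$ is skew, then $\beta=0$.

Indeed, $\beta(t,r)^\top\Sigma q$ is symmetric in $(t,r)$ and antisymmetric in $(r,q)$. Applying the two swaps alternately, three times each, shows that it equals its negative.

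### A.1 Infinitesimal symmetries of the score

The score $\psi(u+v)$ is unchanged by $(u,v)\mapsto(u+t,v-t)$. A competing model has the same symmetry in its own coordinates. We therefore begin by finding all infinitesimal symmetries of the score, modulo offsets.

**Lemma 1.** *Suppose $\pi$ is not binomial. Let $U_0,V_0$ be open balls. Let smooth maps $(X,a):U_0\to\mathbb R^k\times\mathbb R$ and $(Y,b):V_0\to\mathbb R^k\times\mathbb R$ satisfy*

$$(X(u)+Y(v))^\top\nabla\psi(u+v)+a(u)+b(v)=0.\tag{6}$$

*Then $X$ and $Y$ are affine with a common linear part $A$, and $A$ is skew. If $A=0$, then $X+Y=0$.*

*Proof.* **Step 1: the solution space is finite-dimensional.** Let $\mathfrak g$ be the space of smooth complex-valued solutions. By (S), each of $(X,a)$ and $(Y,b)$ determines the other.

Choose $v_0,\dots,v_k\in V_0$ such that the vectors $(\nabla\psi(u+v_j),1)$ are independent at one $u\in U_0$. By analyticity they are independent on a dense set of $u$. The values of $(Y,b)$ at these $k+1$ points therefore determine $(X,a)$. So $\dim\mathfrak g\le(k+1)^2$.

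Differentiating (6) in the direction $(t,-t)$ shows that $\mathfrak g$ is invariant under the commuting operators

$$D_t(X,a,Y,b)=(\partial_tX,\partial_ta,-\partial_tY,-\partial_tb).$$

Decompose $\mathfrak g$ into joint generalized eigenspaces, with eigenvalues $\alpha^\top t$ for weights $\alpha\in\mathbb C^k$.

**Step 2: a nonzero weight is real.** A weight $\alpha\ne0$ has a joint eigenvector

$$(X,a)=e^{\alpha^\top u}(\xi_+,a_+),\qquad (Y,b)=-e^{-\alpha^\top v}(\xi_-,a_-).$$

Put $\ell_\pm(w)=\xi_\pm^\top w+a_\pm$. Multiplying (6) by $e^{\alpha^\top v}\Lambda(u+v)$ gives

$$\int e^{(w+\alpha)^\top y}\ell_+(w)\,\pi(dw)=\int e^{w^\top y}\ell_-(w)\,\pi(dw).\tag{7}$$

This holds for $y$ in a real open set, and hence for all $y\in\mathbb C^k$. Both $\ell_\pm$ are nonzero by Step 1. Neither vanishes $\pi$-almost everywhere, since $\pi$ lies on no hyperplane.

Suppose $\alpha$ is not real. Choose a real $y$ for which $\alpha^\top y$ is not real and the right side of (7) is nonzero. Expanding (7) along the line through $y$ gives

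$$\int P(w^\top y+\alpha^\top y)\,\ell_+\,d\pi=\int P(w^\top y)\,\ell_-\,d\pi$$

for every polynomial $P$. The arguments of $P$ on the two sides lie in disjoint horizontal segments of $\mathbb C$. By Runge's theorem, some polynomials converge uniformly to $0$ on the first segment and to $\exp$ on the second. This contradicts the choice of $y$.

**Step 3: a nonzero real weight makes $\pi$ binomial.** By taking real or imaginary parts, we may assume that $\ell_\pm$ are real and nonzero. By (7), the translate of $\ell_+\pi$ by $\alpha$ equals $\ell_-\pi$.

Disintegrate $\pi$ over the cosets of $\mathbb Z\alpha$, and let $m(w)$ be the conditional masses. On almost every coset, $m$ has finite support and

$$\ell_+(w)m(w)=\ell_-(w+\alpha)m(w+\alpha).\tag{8}$$

Call a maximal string of consecutive points of positive mass a run. By (8), $\ell_+$ vanishes at the top of each run and $\ell_-$ vanishes at its bottom.

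Let $\lambda_\pm=\xi_\pm^\top\alpha$. If $\lambda_+=0$, then $\ell_+$ vanishes on every run, so $\ell_+\pi=0$, which was excluded. Thus $\lambda_+\ne0$, and likewise $\lambda_-\ne0$. Almost every coset therefore has exactly one run, extending from the zero of $\ell_-$ to the zero of $\ell_+$.

The affine functions $i=\ell_-/\lambda_-$ and $j=-\ell_+/\lambda_+$ count the steps to the bottom and to the top. With $\theta=-\lambda_+/\lambda_-$, equation (8) becomes

$$(i(w)+1)\,m(w+\alpha)=\theta\,j(w)\,m(w).$$

Some run has at least two points, so $\theta>0$. On each run, $m\propto\theta^i/(i!\,j!)$.

Complete $i$ to a coordinate system with linear functions $\bar w$ that vanish on $\alpha$. Then $n=i+j$ is an affine function of $\bar w$. Since $i$ is almost surely an integer, $\bar w$ determines the coset. Hence $i\mid\bar w\sim\mathrm{Bin}(n,\theta/(1+\theta))$, contrary to the hypothesis.

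So the only weight is zero. Every $D_t$ is nilpotent, and every solution is a polynomial.

**Step 4: solutions of degree at most one.** Take such a real solution. Each of its $D_t$-derivatives is a constant solution. By (S), it follows that $X,Y$ have a common linear part $A$, and that $a,b$ have a common gradient $p$. Multiplying (6) by $\Lambda$ gives

$$\int(E^\top\nabla f+\ell f)\,d\pi=0,\qquad E(w)=A^\top w+p,$$

for $f(w)=e^{w^\top y}$ and a fixed affine function $\ell$. The identity extends to all $y$ by analyticity, to polynomials $f$ by differentiation in $y$, and to all $C^1$ functions by approximation.

Let $F_t$ be the affine flow of $E$. For smooth $f$, set

$$f_t(w)=f(F_tw)\exp\int_0^t\ell(F_rw)\,dr.$$

Then $\partial_tf_t=E^\top\nabla f_t+\ell f_t$, so $\int f_t\,d\pi$ is constant. Taking $f\ge0$ shows that $F_t$ preserves the support of $\pi$.

It therefore preserves $K$ and the uniform law on $K$. Invariance of the covariance makes $A$ skew. Invariance of the centroid shows that $E$ has a zero. So if $A=0$, then $p=0$, the solution is constant, and (S) gives $X+Y=0$.

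**Step 5: there are no solutions of higher degree.** Otherwise, repeated differentiation gives a real solution of degree exactly two. By Step 4, $D^2X(t,\cdot)$ is skew for every $t$. By (T), $D^2X=0$. Every $D_t$-derivative then has $A=0$, and so is constant by Step 4. This contradicts degree two. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *Suppose $\pi$ is not binomial, and let $f:\mathbb R^k\to\mathbb R$ be real analytic. Let $\Gamma_1,\Gamma_2\subset\mathbb R^k\times\mathbb R^k\times\mathbb R$ be compact sets whose projections to the first factor have nonempty interior. Assume*

$$f(u'+v')=\psi(u+v)+a+b\quad\text{for all }(u,u',a)\in\Gamma_1,\ (v,v',b)\in\Gamma_2.\tag{9}$$

*Then $u'=Au+c$ on $\Gamma_1$ and $v'=Av+c'$ on $\Gamma_2$, for an invertible $A$ and vectors $c,c'$. Moreover, $e(y)=f(Ay+c+c')-\psi(y)$ is affine.*

*Proof.* **Step 1: a smooth branch exists.** Fix an interior point $u_0$ of the first projection of $\Gamma_1$. By (S), choose $(v_j,v_j',b_j)\in\Gamma_2$, $0\le j\le k$, with the vectors $\nabla\psi(u_0+v_j)$ affinely independent. Define

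$$F(u)=\big(\psi(u+v_j)-\psi(u+v_0)\big)_{j=1}^k,\qquad \tilde F(u')=\big(f(u'+v_j')-f(u'+v_0')-b_j+b_0\big)_{j=1}^k.$$

Then $F$ is a diffeomorphism near $u_0$, and $\tilde F(u')=F(u)$ on $\Gamma_1$.

By Sard's theorem, choose $u_1$ near $u_0$ such that $F(u_1)$ is a regular value of $\tilde F$. This value has finitely many preimages in the compact second projection of $\Gamma_1$. By the inverse function theorem and compactness, there are finitely many local diffeomorphisms $\Psi_i$ such that every point of $\Gamma_1$ with $u$ near $u_1$ has $u'=\Psi_i(u)$ for some $i$.

The sets of $u$ on which each branch occurs are closed, and they cover a small closed ball. One of them therefore contains an open ball $U_0$. Call this branch $\Psi$. The same argument for $\Gamma_2$ gives a ball $V_0$ and a branch $\Theta$. On $U_0\times V_0$,

$$f(\Psi(u)+\Theta(v))=\psi(u+v)+a(u)+b(v).\tag{10}$$

Fixing one variable shows that $a$ and $b$ are smooth.

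**Step 2: the branches are affine.** For $t\in\mathbb R^k$, put $X_t=(D\Psi)^{-1}t$ and $Y_t=-(D\Theta)^{-1}t$. The left side of (10) has zero derivative along $(X_t,Y_t)$. So $(X_t,\,X_t^\top\nabla a,\,Y_t,\,Y_t^\top\nabla b)$ solves (6), and Lemma 1 shows that $DX_t$ is skew.

The fields $X_t$ are pullbacks of constant fields, so they commute: $(DX_t)X_r=(DX_r)X_t$. At each point, $t\mapsto X_t$ is a linear bijection. Applying (T) to $\beta(X_t,X_r)=(DX_t)X_r$ gives $DX_t=0$.

Lemma 1 now gives $Y_t=-X_t$. Hence $\Psi(u)=Au+c$ and $\Theta(v)=Av+c'$, with the same invertible $A$. By (10), $e(u+v)=a(u)+b(v)$. The Hessian of $e$ therefore vanishes on an open set, and so everywhere by analyticity. Also $\nabla b=\nabla e$ on $V_0$.

**Step 3: the affine relation is global.** Take any $(u,u',a)\in\Gamma_1$ and set $\tilde u=A^{-1}(u'-c)$. For $v\in V_0$, equation (9) reads

$$\psi(\tilde u+v)+e(\tilde u+v)=\psi(u+v)+a+b(v).$$

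Differentiating in $v$ gives $\nabla\psi(\tilde u+v)=\nabla\psi(u+v)$, so $\tilde u=u$. The argument for $\Gamma_2$ is the same. ∎

*Proof of Theorem 1(a).* Let $\mathsf M'$ have the same pair law. By (2),

$$\psi'(\phi'(x)+\chi'(z))=\psi(\phi(x)+\chi(z))+a(x)+b(z)$$

holds $P_1\otimes P_2$-almost everywhere, for some bounded $a,b$. Let $\Gamma_1,\Gamma_2$ be the supports of the laws of $(\phi,\phi',a)$ and $(\chi,\chi',b)$. By continuity, (9) holds with $f=\psi'$. Lemma 2 gives $\phi'=A\phi+c$ and $\chi'=A\chi+c'$.

Let $\gamma=\nabla e$. Comparing the two expressions for $J$ gives $H'\propto e^{-\gamma^\top\phi}H$ and $G'\propto e^{-\gamma^\top\chi}G$. So a head $w'$ of $\mathsf M'$ has the same conditional laws as the head $A^\top w'-\gamma$ of $\mathsf M$.

Let $\tilde\Pi$ be the image of $\Pi'$ under this map. The measures $\tilde\Pi/(Z_HZ_G)$ and $\Pi/(Z_HZ_G)$ have equal Laplace transforms on an open set. Hence $\tilde\Pi=\Pi$. ∎

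*Proof of Theorem 1(b).* Pass to an equivalent model with head coordinates $(i,\bar w)$. Shifting the first coordinate of both encoders by the same amount rescales the binomial odds, so we may assume $\tau=1/2$. Write $n(\bar w)=n_0+\nu^\top\bar w$, $\xi=e^{u_1}$ and $\zeta=e^{v_1}$. With $\bar\pi$ the law of $\bar w$,

$$\Lambda(u+v)=\int\Big(\frac{1+\xi\zeta}2\Big)^{n(\bar w)}e^{\bar w^\top(\bar u+\bar v)}\,\bar\pi(d\bar w).$$

For small $t>0$, put

$$\rho(\xi)=\cos t-\xi\sin t,\qquad \xi_t=\frac{\sin t+\xi\cos t}{\rho(\xi)}.$$

Both are positive on the bounded range of the embeddings. Rotations preserve inner products, so $1+\xi\zeta=\rho(\xi)\rho(\zeta)(1+\xi_t\zeta_t)$. With $\Psi(u)=(\log\xi_t,\ \bar u+\nu\log\rho(\xi))$, this gives

$$\Lambda(u+v)=\rho(\xi)^{n_0}\rho(\zeta)^{n_0}\,\Lambda(\Psi(u)+\Psi(v)).$$

Define a new model by

$$\phi'=\Psi\circ\phi,\quad \chi'=\Psi\circ\chi,\quad H'\propto\rho(e^{\phi_1})^{n_0}H,\quad G'\propto\rho(e^{\chi_1})^{n_0}G,\quad \Pi'\propto Z_{H'}Z_{G'}\pi.$$

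It has pair law $J$, and it is tied if $\mathsf M$ is.

If $\Psi$ were affine on an open set, then $\xi_t=C\xi^\kappa$ on an interval. By analyticity this would hold down to $\xi=0$, where $\xi_t\to\tan t>0$. This forces $\kappa=0$, but $\xi_t$ is not constant. ∎

### A.3 Proof of Theorem 2

Let $\omega$ be the law of $\phi(x)+\chi(z)$ under $P_1\otimes P_2$. The linearized score is the bounded operator

$$T(X,a,Y,b,f)=(X(x)+Y(z))^\top\nabla\psi(\phi+\chi)+a(x)+b(z)+f(\phi+\chi).$$

It maps $L^2(P_1;\mathbb R^{k+1})\oplus L^2(P_2;\mathbb R^{k+1})\oplus L^2(\omega)$ to $L^2(P_1\otimes P_2)$. Let $\mathcal N$ be the finite-dimensional space of all pairs $(A\phi+c,A\chi+c')$.

**Lemma 3.** *Under Assumption R, $\operatorname{dist}((X,Y),\mathcal N)\le C\|T(X,a,Y,b,f)\|$ for a constant $C=C(\mathsf M)$.*

*Proof.* Let $T_1,T_2,T_3$ be the restrictions of $T$ to the three summands, and put $\eta=(\nabla\psi,1)$. The operator $T_1^*T_1$ multiplies by the matrix $\mathbb E_z[\eta\eta^\top(\phi(x)+\chi(z))]$. By (S) and compactness, this matrix is uniformly positive definite. The same holds for $T_2^*T_2$, and $T_3$ is an isometry.

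The operator $T_1^*T_2$ has a bounded kernel, so it is Hilbert–Schmidt. Let $q_1,q_2$ be the embedding densities. With respect to $\omega$, the kernel of $T_1^*T_3$ is $\eta(y)\,q_2(y-\phi(x))/(q_1*q_2)(y)$. Its squared Hilbert–Schmidt norm is at most

$$C\iint\frac{q_1(u)\,q_2(y-u)^2}{(q_1*q_2)(y)}\,du\,dy\le C\|q_2\|_\infty\operatorname{vol}(U+V).$$

The same argument applies to $T_2^*T_3$. So $T^*T$ is an invertible operator plus a compact one, and $T$ is bounded below on $(\ker T)^\perp$. It remains to show that every element of the kernel has $(X,Y)\in\mathcal N$.

On the kernel,

$$(X,a)=-(T_1^*T_1)^{-1}T_1^*\big(T_2(Y,b)+T_3f\big).$$

Thus $(X,a)$ depends on $x$ only through $u=\phi(x)$. Likewise $(Y,b)$ depends only on $v=\chi(z)$. The kernel equation therefore holds almost everywhere on $U\times V$.

Fix balls with closures in $U$ and $V$. Average the equation over $(u+t,v-t)$ against a narrow smooth mollifier in $t$. This smooths $X,a,Y,b$ and leaves functions of $u+v$ unchanged. Differentiating in the direction $(t,-t)$ removes $f$, so $D_t$ of the smoothed tuple solves (6).

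By Lemma 1 and (T), the smoothed $X$ has $D^2X=0$. The last clause of Lemma 1 then gives $\partial_tX=\partial_tY$. So the smoothed $X,Y$ are affine with a common linear part. This persists as the mollifier shrinks, and it extends to $U$ and $V$ by connectedness. ∎

*Proof of Theorem 2.* Suppose the claim fails. Then there are candidates with $\Delta_n>n\varepsilon_n$, where $\Delta_n=\Delta(\phi_n,\chi_n)$ and $\varepsilon_n=\|s_n-s\|_\circ$. Since $\Delta_n$ is bounded, $\varepsilon_n\to0$.

**Step 1: alignment.** This step uses only $\varepsilon_n\to0$. The optimal offsets $a_n,b_n$ are given by row and column means of $s_n-s$, so they are uniformly bounded.

Pass to a subsequence along which $\pi_n$ and the laws of $(\phi,\phi_n,a_n)$ and $(\chi,\chi_n,b_n)$ converge weakly. Then $\psi_n$ converges with all derivatives, locally uniformly, to an analytic function $f$. The supports of the two limit laws satisfy (9). Lemma 2 gives an invertible $A$ and an affine function $e$, with $\phi_n\to A\phi+c$ and $\chi_n\to A\chi+c'$ in $L^2$.

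The least-squares minimizers $(A_n,c_n,c_n')$ defining $\Delta_n$ therefore converge, with $A_n\to A^{-1}$. Replace the candidate by

$$A_n\phi_n+c_n,\qquad A_n\chi_n+c_n',\qquad y\mapsto\psi_n\big(A_n^{-1}(y-c_n-c_n')\big)-e(y).\tag{11}$$

This changes $s_n$ only by offsets. Keep the old names, and put $X_n=\phi_n-\phi$, $Y_n=\chi_n-\chi$ and $f_n=\psi_n-\psi$. Then $X_n,Y_n$ are uniformly bounded, $\|(X_n,Y_n)\|=\Delta_n\to0$, and $f_n\to0$ in $C^1$ on bounded sets.

The normal equations make $(X_n,Y_n)$ orthogonal to every pair $(A'\phi_n+d,A'\chi_n+d')$. Its projection on $\mathcal N$ therefore has norm $O(\Delta_n^2)$.

**Step 2: large errors are rare.** Fix $\theta>0$. The variance of $\psi(u'+\chi(z))-\psi(u+\chi(z))$ is continuous in $(u,u')$. It is positive for $u\ne u'$, since $\nabla\psi$ is injective. So it is bounded away from zero on bounded sets with $\|u-u'\|\ge\theta$.

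Let $\bar b_n(z)=\mathbb E_x[s_n-s]$, which tends to $0$ in $L^2$. Uniformly in $x$, the function $s_n(x,\cdot)-s(x,\cdot)-\bar b_n$ differs from $\psi(\phi_n(x)+\chi)-\psi(\phi(x)+\chi)$ by $o(1)$ in $L^2(P_2)$. Also

$$\varepsilon_n^2=\mathbb E_x\operatorname{Var}_z(s_n-s-\bar b_n).$$

Hence $P_1(\|X_n\|>\theta)\le C_\theta\varepsilon_n^2$ for large $n$. It follows that

$$\big(\mathbb E\|X_n\|^4\big)^{1/2}\le\theta\Delta_n+C_\theta'\varepsilon_n.$$

Since $\theta$ is arbitrary and $\varepsilon_n=o(\Delta_n)$, the left side is $o(\Delta_n)$. The same holds for $Y_n$.

**Step 3: linearization.** Taylor's theorem gives, pointwise,

$$|s_n-s-T(X_n,0,Y_n,0,f_n)|\le C(\|X_n\|^2+\|Y_n\|^2)+o(1)(\|X_n\|+\|Y_n\|).$$

By Step 2, the right side has $L^2$ norm $o(\Delta_n)$. Subtract the optimal offsets and apply Lemma 3 to obtain $\operatorname{dist}((X_n,Y_n),\mathcal N)=o(\Delta_n)$. The projection on $\mathcal N$ is also $o(\Delta_n)$. This contradicts $\|(X_n,Y_n)\|=\Delta_n>0$. ∎

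### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We first construct $\mathcal P_L$. For $\|w\|\le W$ and $\|y\|\le2B$, a Taylor polynomial of degree $d=O(\log L)$ approximates $e^{w^\top y}$ to any fixed inverse power of $L$. There are at most $(d+1)^k$ moments of order at most $d$, each of size $L^{O(1)}$.

Partition the moment vectors into cells of side $L^{-C}$, and keep one measure from each occupied cell. Since $\Lambda\ge e^{-2BW}$ on this range, for large $C$ the resulting set approximates every $\psi$ within $1/L$. Its size satisfies $\log|\mathcal P_L|=O((\log L)^{k+1})$. As $\psi$ is $W$-Lipschitz, some candidate in $\mathcal F_L\times\mathcal P_L$ has $\|s'-s\|_\infty=O(1/L)$.

Write $\ell(t)=\log(1+e^{-t})$. Swapping $z_l$ and $z_m$ negates $\square s'$ and multiplies the density of $J\otimes J$ by $e^{-\square s}$. Hence

$$\mathbb E\,\ell(\square s')=\mathbb E\big[\sigma(\square s)\,\ell(\square s')+\sigma(-\square s)\,\ell(-\square s')\big].$$

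The integrand is minimized at $\square s'=\square s$. Its second derivative is bounded above and away from zero, because $|\square s'|\le8BW$. The excess loss is therefore comparable to $\mathbb E(\square s'-\square s)^2$.

Under $(P_1\otimes P_2)^{\otimes2}$, this last quantity equals $4\|s'-s\|_\circ^2$, because the four doubly centered terms are orthogonal. Passing to $J\otimes J$ changes it by a bounded factor.

Since $\ell$ is 1-Lipschitz, each loss difference is bounded and has variance at most a constant times its mean. Bernstein's inequality and a union bound give, with probability at least $1-\delta$,

$$\|\hat s-s\|_\circ^2\le C\,\frac{\log|\mathcal F_L|+(\log L)^{k+1}+\log(1/\delta)}{L}.\tag{12}$$

Theorem 2 completes the proof. ∎

*Proof of Theorem 4.* By (12), $\|\hat s-s\|_\circ\to0$ in probability. Given the fitted encoders, the held-out embeddings are independent across labels and lie in a fixed ball. Their empirical laws therefore approach their conditional laws in bounded-Lipschitz distance, in probability.

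By the subsequence criterion, it suffices to treat a deterministic sequence along which both errors vanish, and to find a subsequence along which $\hat r\to r$.

Apply Step 1 of the proof of Theorem 2. The replacement (11) corresponds to an affine image and an exponential tilt of $\hat\pi$. Substitution in (4) and (5) shows that it leaves $\hat r$ unchanged. After the replacement:

- the encoders are uniformly bounded and converge in $L^2$;
- the empirical embedding laws converge weakly to $\mu_1,\mu_2$;
- $\hat\Lambda\to\Lambda$ locally uniformly, so the measures $\hat\pi$, whose supports are uniformly bounded, converge weakly to $\pi$.

By (4), $\hat h$ and $\hat g$ are uniformly Lipschitz on bounded sets, and are bounded above and away from zero there. Every locally uniform limit solves the population equations (4). By uniqueness, $\hat h\to h$, and so $\hat Z\to Z$ locally uniformly.

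Formula (5) is bounded and Lipschitz in the embeddings, uniformly along the sequence. The law of $D$ has a bounded density with respect to $P_2\otimes P_1^{\otimes S}$. Hence $\hat r\to r$ in $L^1$. ∎
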